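# A Short Convergence Proof for Delay-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The `StoFedDelAv` algorithm of Nickel et al. compensates for communication delay in federated learning by mixing each local model with a stale global model. We give a short proof of its convergence theorem. The proof rests on one classical fact: a gradient step on a smooth convex loss does not increase distances. The errors of successive periods therefore add, and the error of one period follows from a two-variable affine recursion. The resulting bound is smaller than the original one and holds for the last iterate. We also show that one closed-form expression in the original statement fails for time-varying parameters, and we repair it.

## I. Introduction

Federated learning (FL) trains a shared model on data that stay on edge devices. The devices take stochastic gradient descent (SGD) steps, and a server periodically averages their models. On a slow network, the average is out of date by the time it returns. Nickel et al. [1] therefore let each device mix it with its own current model. Their main result, [1, Theorem 1], bounds the optimality gap by

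$$
\mathcal L\triangleq\frac1{2\eta\phi T}+\sqrt{\frac1{4\eta^2\phi^2T^2}+\frac{L\Psi}{\eta\phi T}}+L\Psi. \tag{1}
$$

Here $\Psi$ sums the deviations from centralized gradient descent (GD) over the training periods, and the theorem also bounds each deviation explicitly. We give a simpler proof of both parts.

### A. Related Works

The method behind (1) is due to Wang et al. [2]. It restarts GD in every period, tracks the reciprocal of the optimality gap across the restarts, and ends with a contradiction at the root of a quadratic equation. Lin et al. [3] added delay and the local-global combiner, and [1] added minibatch noise. The proof in [1] uses eight lemmas, two propositions and a lemma imported from [2]. It is the only earlier proof of this theorem that we know. The sequel [4] studies strongly convex losses and proves a different result.

Our tools are standard. Nonexpansiveness of gradient steps underlies the stability analysis of Hardt et al. [5], and it is used for FL in [6], [7]. Treating a local gradient as a perturbed global gradient is a familiar way to bound drift [8]. Adding local errors along an exact trajectory is the "Lady Windermere's fan" argument of numerical analysis [9]. The three distances that we track within a period, and the recursion for device disagreement, come from [1], [3]. Our contribution is the way these ideas are combined.

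### B. Outline and Summary of Contributions

- We compare the algorithm with a single GD trajectory. This removes the reciprocal gaps, the quadratic equation and the contradiction. It also replaces (1) by the smaller quantity $1/(\eta\phi T)+L\Psi$ (Sec. III).
- We bound the deviation in one period by iterating one affine map. The result is quadratic in the period length, whereas the bound in [1] is exponential.
- We justify by counterexamples the points at which the printed statement must be qualified (Sec. IV).

Appendices A–D contain the whole proof of the theorem. Appendix E proves a supplementary result on time-varying parameters.

## II. System Model and Algorithm

### A. Network and Machine Learning Model

Device $i$ holds $N_i$ datapoints $(\mathbf x,y)$. Its loss $F_i(\mathbf w)$ is the mean of $f_i(\mathbf x,y;\mathbf w)$ over these points. Put $\rho_i=N_i/\sum_jN_j$ and $F=\sum_i\rho_iF_i$. Let $\mathbf w^\star$ minimize $F$, and write $F^\star=F(\mathbf w^\star)$.

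**Assumption 1.** *Each $F_i$ is convex and $L$-Lipschitz, and $\nabla F_i$ is $\beta$-Lipschitz.*

**Assumption 2.** *$\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|\le\delta_i$ for all $i$ and $\mathbf w$. We write $\delta=\sum_i\rho_i\delta_i$.*

The function $F$ inherits Assumption 1, and the gradients of $F_i$ and $F$ have norm at most $L$. These are the hypotheses used in the proof in [1] (see Sec. IV-A).

### B. `StoFedDelAv` Algorithm

Fix a period length $\tau$, a delay $0\le\Delta\le\tau$ and a horizon $T=K\tau$. For $k=0,\dots,K$, fix combiner weights $\alpha(k)\in(0,1]$ and minibatch sizes $1\le n_i(k)\le N_i$.

The local models $\mathbf w_i$ start at a common point, and $\mathbf w=\sum_i\rho_i\mathbf w_i$ denotes their average. A *local step* in period $k$ is

$$
\mathbf w_i\leftarrow\mathbf w_i-\eta\big(\nabla F_i(\mathbf w_i)+\nu_i\big)\qquad\text{for all }i,
$$

where $\nu_i$ is the gradient error of a fresh minibatch of $n_i(k)$ points drawn without replacement.

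Period $k$ begins at time $k\tau-\Delta$, when the average is $\mathbf z_k\triangleq\mathbf w(k\tau-\Delta)$. It consists of:

1. $\Delta$ local steps;
2. the *combination* $\mathbf w_i\leftarrow(1-\alpha(k))\mathbf w_i+\alpha(k)\mathbf z_k$;
3. $\tau-\Delta$ further local steps.

The output $\mathbf w^K$ minimizes $F$ over $\mathbf z_0,\dots,\mathbf z_M$. In [1] it is defined with $M=K-1$ but analyzed with $M=K+1$. We allow any $M\in\{K-1,K,K+1\}$.

## III. Convergence Analysis of `StoFedDelAv`

**Definition 1.** *Let $S_i^2$ be the sample variance of the feature vectors of device $i$. Let $\Theta_i$ satisfy*
$$\|\nabla f_i(\mathbf x,y;\mathbf w)-\nabla f_i(\mathbf x',y';\mathbf w)\|\le\Theta_i\|\mathbf x-\mathbf x'\|$$
*for all $\mathbf w$ and all pairs of its datapoints.*

**Definition 2.** *Let $G(\mathbf w)=\mathbf w-\eta\nabla F(\mathbf w)$ be the centralized GD step. Put*

$$
d_k=\|\mathbf z_{k+1}-G^\tau(\mathbf z_k)\|,\qquad \psi(k)=\mathbb E\,d_k,\qquad \Psi=\sum_{k=1}^K\psi(k),
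$$

$$
\gamma=\eta\Big(1-\frac{\eta\beta}2\Big),\qquad R=\max_k\|\mathbf z_k-\mathbf w^\star\|,\qquad \frac1{\eta\phi}=\frac{R^2}{\gamma}.
$$

These are the $\psi$, $\Psi$ and $\phi$ of [1]. There the maximum is printed over $0\le k\le K-1$ and used over $1\le k\le K$. We need only that its range contains $k=1$.

**Lemma 1.** *At every local step of period $k$,*

$$
\sum_i\rho_i\,\mathbb E\|\nu_i\|\le\sigma(k)\triangleq\sum_i\rho_iS_i\Theta_i\sqrt{\frac{2(N_i-n_i(k))}{N_i\,n_i(k)}}.
$$

Write $q=1+\eta\beta$, $\alpha=\alpha(k)$ and $\sigma=\sigma(k)$. The explicit bound on $\psi(k)$ stated in [1] is $B_k(\epsilon(k))$, where

$$
\begin{aligned}
B_k(s)&=(1-\alpha)\big[s(q^\tau-1)+h(\tau,k)\big]+\alpha\big[\eta\Delta Lq^{\tau-\Delta}+h(\tau-\Delta,k)\big]+\eta\sigma(\tau-\alpha\Delta),\\
h(n,k)&=\frac{\delta+\sigma}{\beta}\,(q^n-1-n\eta\beta),\\
\epsilon(k)&=2\eta(L+\sigma)(\tau/\alpha-\Delta)\big(1-(1-\alpha)^k\big).
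\end{aligned}
$$

For constant $\alpha$ and $\sigma$, the sequence $\epsilon(k)$ solves the recursion

$$
e(0)=0,\qquad e(k+1)=(1-\alpha(k))\,e(k)+2\eta(L+\sigma(k))(\tau-\alpha(k)\Delta). \tag{2}
$$

For general schedules we let (2) define $e(k)$.

**Theorem 1.** *Let $0<\eta<2/\beta$, and let Assumptions 1 and 2 hold.*

*(a) On every sample path, for all $0\le j<m\le K+1$,*

$$
F(\mathbf z_m)-F^\star\le\frac{\|\mathbf z_j-\mathbf w^\star\|^2}{4\gamma(m-j)\tau}+L\sum_{k=j}^{m-1}d_k. \tag{3}
$$

*Consequently, if $M\ge2$,*

$$
\mathbb E F(\mathbf w^K)-F^\star\le\mathbb E F(\mathbf z_M)-F^\star\le\mathbb E\Big[\frac1{\eta\phi T}\Big]+L\Psi\le\mathbb E\,\mathcal L. \tag{4}
$$

*(b) For every $k$, $\psi(k)\le B_k(e(k))$. In particular, $\psi(k)\le B_k(\epsilon(k))$ for constant schedules, and more generally whenever $\alpha(j)\ge\alpha(k)$ and $\sigma(j)\le\sigma(k)$ for all $j<k$.*

The bounds in (4) increase with $\Psi$, so (b) may be substituted into them. The condition $M\ge2$ is automatic for the output that [1] analyzes.

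## IV. Relation to the Printed Statement

Theorem 1 differs from the statement printed in [1] only where that statement cannot hold as written. In the examples below, $H$ is the Huber function on $\mathbb R$, given by $H(0)=0$ and $H'(w)=\max(-1,\min(1,w))$. It has $L=\beta=1$.

### A. Hypotheses and Indexing

*Expectations.* Both $\mathbf w^K$ and $\phi$ are random, while $\Psi$ is a mean. We therefore state (4) in expectation, with (3) as its sample-path form. If $R$ is replaced by a deterministic upper bound, the expectations around $1/(\eta\phi T)$ and $\mathcal L$ disappear.

*Assumptions.* Assumption 2 defines the $\delta$ in the bound. Convexity is assumed in [2], [3] and invoked in the proofs of Lemmas 3 and 6 of [1], although Assumption 1 of [1] omits it. It cannot be dropped. With one device, exact gradients, $F=\cos$ and $z_0=0$, the gap stays equal to $2$, while $\Psi=0$ and $\mathcal L\to0$ as $T\to\infty$.

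*The condition $M\ge2$.* The sum $\Psi$ omits period $0$, so it cannot control an output chosen from $\mathbf z_0,\mathbf z_1$ alone. Take one device, exact gradients, $F=H$, $\eta=z_0=1$, $\Delta=\tau$, $\alpha(0)=1$, and $\alpha(k)=1/\tau$ for $k\ge1$. Then $z_1=z_0$ has gap $1/2$. However, $R=1$ and $\Psi\le K/\tau$, so $\mathcal L\to0$ as $\tau\to\infty$.

### B. Time-Varying Schedules

The formula for $\epsilon(k)$ unrolls (2) as though all earlier periods had the parameters of period $k$. For general schedules, this can invalidate the bound on the optimality gap itself.

*Example.* Take $\tau=1$, $\Delta=0$, $\alpha\equiv1/2$, $z_0=1$ and $\eta=K^{-2/3}$. Give each of $I$ devices the two datapoints $x=\pm\Lambda$, with loss $H(w)+xw$. Use minibatches of size one in period $0$ and full batches afterwards. Then $\delta=0$ and $B_k(\epsilon(k))\le2\eta^2$ for $k\ge1$.

After period $0$, the devices are at $1-\eta\pm\eta\Lambda$, with independent signs. Suppose that exactly half have each sign, and take $\Lambda$ large in terms of $K$. The two groups then stay on opposite linear pieces of $H$. Their gradients cancel, so $z_1=\dots=z_{K+1}=1-\eta$.

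The iterates are bounded continuous functions of the fraction of plus signs. As $I\to\infty$, the expected gap therefore tends to $(1-\eta)^2/2$, and $\limsup\mathbb E R^2\le1$. Yet $1/(\gamma K)$ and $2K\eta^2$ both tend to $0$ as $K\to\infty$. Hence (1) fails when $\Psi$ is replaced by $\sum_{k=1}^KB_k(\epsilon(k))$. By (4), the inequality $\psi(k)\le B_k(\epsilon(k))$ must also fail for some $k$.

Theorem 1(b) repairs this by using $e(k)$. One can instead keep the printed formula and pay once for period $0$. Let

$$
s_k=\sum_i\rho_i\,\mathbb E\|\mathbf w_i-\mathbf z_k\|
$$

be the disagreement at the start of period $k$.

**Theorem 2.** *Under the hypotheses of Theorem 1, for arbitrary schedules and $M\ge2$,*

$$
\mathbb E F(\mathbf w^K)-F^\star\le\mathbb E\Big[\frac1{\eta\phi T}\Big]+L\sum_{k=1}^KB_k(\epsilon(k))+Ls_1 .
$$

We always have $s_1\le e(1)$, and the example shows that the last term cannot be deleted. It vanishes if the periods are numbered $1,\dots,K$ from the common starting point. With that numbering, the printed closed form bounds the expected gap for every schedule.

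## V. Conclusion and Future Work

The convergence theorem for `StoFedDelAv` follows from the rate of centralized GD and the additivity of errors under a nonexpansive map. The same argument removes the square-root term and the exponential dependence on $\tau$. A natural next step is to revisit the choice of combiner weights and minibatch sizes in [1] with the smaller bound (8) below.

## Appendix

### A. Proof of Lemma 1

If $N_i=1$, there is no noise. Otherwise, condition on the past, and let $\mathbf g_1,\dots,\mathbf g_{N_i}$ be the per-datapoint gradients, with mean $\bar{\mathbf g}$. The variance formula for sampling without replacement [10, Theorem 2.2] states that $\mathbb E\|\nu_i\|^2=(1/n_i(k)-1/N_i)V$, where

$$
V=\frac1{N_i-1}\sum_a\|\mathbf g_a-\bar{\mathbf g}\|^2=\frac1{N_i(N_i-1)}\sum_{a<b}\|\mathbf g_a-\mathbf g_b\|^2 .
$$

The same pairwise expression in the feature vectors equals $S_i^2$, so $V\le\Theta_i^2S_i^2$. Jensen's inequality gives the lemma, with a factor $\sqrt2$ to spare. $\square$

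### B. Proof of Lemma 2

**Lemma 2.** *If $0<\eta<2/\beta$, then $G$ is nonexpansive. Moreover, for all $\mathbf c$ and $n\ge1$,*

$$
F(G^n(\mathbf c))-F^\star\le\frac{\|\mathbf c-\mathbf w^\star\|^2}{4\gamma n}.
$$

This is standard material. A sharp rate for $\eta\le1/\beta$ is in [12], and the monotonicity of gradient norms used below is recorded in [13]. We derive the lemma from two textbook inequalities for convex $\beta$-smooth functions [11, Theorem 2.1.5]:

$$
\|\nabla F(\mathbf w)-\nabla F(\mathbf w')\|^2\le\beta\langle\nabla F(\mathbf w)-\nabla F(\mathbf w'),\mathbf w-\mathbf w'\rangle, \tag{5}
$$

$$
F(\mathbf w')\le F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf w'-\mathbf w\rangle+\tfrac\beta2\|\mathbf w'-\mathbf w\|^2. \tag{6}
$$

*Proof.* Expanding the square and applying (5) gives

$$
\|G(\mathbf w)-G(\mathbf w')\|^2\le\|\mathbf w-\mathbf w'\|^2-2\gamma\langle\nabla F(\mathbf w)-\nabla F(\mathbf w'),\mathbf w-\mathbf w'\rangle. \tag{7}
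$$

The inner product is nonnegative, so $G$ is nonexpansive.

Let $\mathbf c_t=G^t(\mathbf c)$, $r_t=\|\mathbf c_t-\mathbf w^\star\|$, $g_t=\|\nabla F(\mathbf c_t)\|$ and $\Gamma_t=F(\mathbf c_t)-F^\star$. Since $\eta g_t=\|\mathbf c_{t+1}-\mathbf c_t\|$, nonexpansiveness makes $g_t$ nonincreasing. By (6), $\Gamma_t-\Gamma_{t+1}\ge\gamma g_t^2$. Hence $\Gamma_t\ge\Gamma_n+\gamma(n-t)g_n^2$ for $t\le n$.

Inequality (7) with $\mathbf w'=\mathbf w^\star$, together with convexity, gives $r_t^2-r_{t+1}^2\ge2\gamma\Gamma_t$. Summing over $0\le t<n$,

$$
r_0^2\ge2\gamma n\Gamma_n+r_n^2+(\gamma ng_n)^2\ge2\gamma n(\Gamma_n+r_ng_n)\ge4\gamma n\Gamma_n .
$$

The last step uses convexity in the form $\Gamma_n\le r_ng_n$. $\square$

### C. Proof of Proposition 1

**Proposition 1.** *Under the hypotheses of Theorem 1, with $\alpha=\alpha(k)$ and $\sigma=\sigma(k)$,*

$$
s_{k+1}\le(1-\alpha)s_k+2\eta(L+\sigma)(\tau-\alpha\Delta)\qquad\text{and}\qquad\psi(k)\le B_k(s_k).
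$$

*Proof.* By Lemma 1, a local step moves the devices by at most $\eta(L+\sigma)$ in expected weighted mean. It moves their average by no more. It therefore adds at most $2\eta(L+\sigma)$ to $\sum_i\rho_i\mathbb E\|\mathbf w_i-\mathbf w\|$. The combination, which follows the first $\Delta$ steps, multiplies this quantity by $1-\alpha$. This proves the first claim.

For the second, start $\mathbf c$ at $\mathbf z_k$ and replace it by $G(\mathbf c)$ at each local step. Track

$$
u=\sum_i\rho_i\,\mathbb E\|\mathbf w_i-\mathbf c\|,\qquad v=\mathbb E\|\mathbf w-\mathbf c\|.
$$

The period starts with $(u,v)=(s_k,0)$ and ends with $v=\psi(k)$. Marking values after a local step by $+$, we have

$$
\begin{aligned}
\mathbf w_i^+-\mathbf c^+&=G(\mathbf w_i)-G(\mathbf c)-\eta\big[\nabla F_i(\mathbf w_i)-\nabla F(\mathbf w_i)+\nu_i\big],\\
\mathbf w^+-\mathbf c^+&=\mathbf w-\mathbf c-\eta\sum_i\rho_i\big[\nabla F_i(\mathbf w_i)-\nabla F_i(\mathbf c)+\nu_i\big].
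\end{aligned}
$$

Take norms and expectations. Use nonexpansiveness and Assumption 2 in the first line, smoothness in the second, and Lemma 1 in both. Coordinatewise, this gives

$$
(u^+,v^+)\le A(u,v)\triangleq\big(u+\eta(\delta+\sigma),\ v+\eta\beta u+\eta\sigma\big).
$$

At the combination, $\|\mathbf z_k-\mathbf c\|\le b\triangleq\eta\Delta L$, so the new pair is at most $(1-\alpha)(u,v)+\alpha(b,b)$. The map $A$ is affine and order preserving. The final pair is therefore at most

$$
A^{\tau-\Delta}\big((1-\alpha)A^\Delta(s_k,0)+\alpha(b,b)\big)=(1-\alpha)A^\tau(s_k,0)+\alpha A^{\tau-\Delta}(b,b).
$$

The second coordinate of $A^n(u,v)$ is $v+n\eta\beta u+h_0(n)+n\eta\sigma$, where $h_0(n)=\binom n2\eta^2\beta(\delta+\sigma)$. Hence

$$
\psi(k)\le(1-\alpha)\big[\tau\eta\beta s_k+h_0(\tau)\big]+\alpha\big[b(1+(\tau-\Delta)\eta\beta)+h_0(\tau-\Delta)\big]+\eta\sigma(\tau-\alpha\Delta). \tag{8}
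$$

Since $q^n\ge1+n\eta\beta+\binom n2(\eta\beta)^2$, each term of (8) is at most the corresponding term of $B_k(s_k)$. $\square$

### D. Proof of Theorem 1

(a) Follow the GD trajectory that starts at $\mathbf z_j$. As $G^\tau$ is nonexpansive, for $k\ge j$,

$$
\|\mathbf z_{k+1}-G^{(k+1-j)\tau}(\mathbf z_j)\|\le d_k+\|\mathbf z_k-G^{(k-j)\tau}(\mathbf z_j)\|.
$$

Thus $\mathbf z_m$ is within $\sum_{k=j}^{m-1}d_k$ of $G^{(m-j)\tau}(\mathbf z_j)$. Since $F$ is $L$-Lipschitz, Lemma 2 gives (3).

For (4), set $j=1$ and $m=M$, and take expectations. The condition $M\ge\max(2,K-1)$ gives $4(M-1)\tau\ge T$. The condition $M\le K+1$ bounds the expected sum by $\Psi$. Finally, the square root in (1) is at least $1/(2\eta\phi T)$.

(b) We have $s_0=0$, so Proposition 1 and induction give $s_k\le e(k)$. As $B_k$ is nondecreasing, $\psi(k)\le B_k(e(k))$. If $\alpha(j)\ge\alpha(k)$ and $\sigma(j)\le\sigma(k)$ for all $j<k$, then unrolling (2) gives

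$$
e(k)\le2\eta(L+\sigma(k))(\tau-\alpha(k)\Delta)\sum_{r=0}^{k-1}(1-\alpha(k))^r=\epsilon(k).\qquad\square
$$

### E. Proof of Theorem 2

*Removing the noise.* Run a second copy of the algorithm, marked by tildes, from period $1$ onward. It uses exact gradients and starts all devices at $\mathbf z_1$. Let $D=\sum_i\rho_i\mathbb E\|\mathbf w_i-\tilde{\mathbf w}_i\|$, which is initially $s_1$.

By (7) applied to $F_i$, each exact local step is nonexpansive. A local step therefore adds at most $\eta\sigma(k)$ to $D$. After the combination, $D$ is at most $1-\alpha(k)$ times its previous value plus $\alpha(k)$ times its value at the start of the period. Hence

$$
\mathbb E\|\mathbf z_M-\tilde{\mathbf z}_M\|\le s_1+\sum_{k=1}^K\eta\sigma(k)(\tau-\alpha(k)\Delta).
$$

After multiplication by $L$, this accounts for $Ls_1$ and for the last term of each $B_k(\epsilon(k))$. The other terms are nondecreasing in $\sigma(k)$. It therefore suffices to prove the theorem for the second copy, that is, when $s_1=0$ and $\sigma(k)=0$ for all $k\ge1$.

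*The noiseless case.* Put $a_k=1-\alpha(k)$. By (4) and Proposition 1, it suffices to prove $\sum_{k=1}^Ka_ks_k\le\sum_{k=1}^Ka_k\epsilon(k)$. The right side is

$$
\sum_{k=1}^Ka_k\epsilon(k)=2\eta L\sum_{r\ge1}\sum_{k=r}^K\big[(\tau-\Delta)a_k^r+\Delta a_k^{r+1}\big]. \tag{9}
$$

Vectors of norm at most $L$ have weighted variance at most $L^2$, so their mean distance from their average is at most $L$. An exact local step thus adds at most $\eta L$ to the disagreement, and

$$
s_{k+1}\le a_ks_k+\eta L(\tau-\Delta+a_k\Delta).
$$

Let $P_\ell$ be the sum of all products of $\ell$ consecutive terms of $a_1,\dots,a_K$. Unrolling from $s_1=0$ gives

$$
\sum_{k=1}^Ka_ks_k\le\eta L\Big[(\tau-\Delta)\sum_{\ell\ge1}P_\ell+\Delta\sum_{\ell\ge2}P_\ell\Big]. \tag{10}
$$

Fix $1\le p\le\ell$. Since $0\le a_k\le1$, each product in $P_\ell$ is at most the product of its last $p$ factors. By the AM–GM inequality, that is at most the mean of their $p$-th powers. Each retained index is at least $\ell-p+1$ and is retained in at most $p$ products. Therefore $P_\ell\le\sum_{k=\ell-p+1}^Ka_k^p$. Taking $p=r$ and $p=r+1$ yields

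$$
P_{2r-1}+P_{2r}\le2\sum_{k=r}^Ka_k^r,\qquad P_{2r}+P_{2r+1}\le2\sum_{k=r}^Ka_k^{r+1}.
$$

Summing over $r\ge1$ shows that the right side of (10) is at most (9). $\square$
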